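\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bdim}{\operatorname{bdim}}

\title{Online Learning with Improving Agents:\\ A Short Proof of the Optimal Mistake Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashkezari and Ben-David showed that the optimal deterministic mistake bound for online learning with improving agents equals a Littlestone-type dimension. We give a simpler proof, which treats binary labels, multiclass labels and improvement costs at once, and also applies to bandit feedback. The existence of a shattered tree is rewritten as a single sentence with alternating quantifiers. The sentence is a strategy for the adversary, and its negation is a strategy for the learner.
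\end{abstract}

\section{Introduction}

People who are judged by a published classifier may change their features to obtain a better decision. In \emph{strategic classification} such a change leaves the true label as it was \cite{HMPW16}. In \emph{learning with improvements} the change is real, and the prediction is compared with the true label of the new features \cite{ABN+25,SS25}.

Ashkezari and Ben-David \cite{AB26} determined the optimal deterministic mistake bound for the online version of this problem. For every hypothesis class and every improvement graph, it equals the \emph{improvement Littlestone dimension}. Their multiclass proof consists of an adversary lemma, a three-case lemma about the labels that maximize the dimension of a restricted version space, and an algorithm with one branch per case, analyzed by a drop in dimension. They treat the binary, bandit and weighted settings separately.

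We prove all four characterizations by one argument, which assumes no earlier result.
\begin{enumerate}
\item With full feedback, one exchange of quantifiers (Lemma~\ref{lem:swap}) turns the definition of the dimension into the lower bound, and negation gives the upper bound (Section~\ref{sec:full}). The proof needs no version space, no comparison of dimensions of subclasses and no distinction between types of mistakes. The class and the degrees of the graph may be infinite.
\item The optimality of the particular learners of \cite{AB26} follows as a corollary (Subsection~\ref{sec:isoa}). We also correct an inequality in their definition of the weighted dimension (Subsection~\ref{sec:ties}).
\item With bandit feedback even the exchange is unnecessary. The proof allows improvement costs here too, a combination not considered in \cite{AB26} (Section~\ref{sec:bandit}).
\end{enumerate}

\medskip
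\noindent\textbf{Related Work}

\smallskip
Attias et al.\ \cite{ABN+25} introduced learning with improvements, and Sharma and Sun \cite{SS25} studied it online for finite binary classes. The dimensions and characterizations below are due to \cite{AB26}, whose proofs are the only earlier ones we know. We also borrow their device of steering the agent by giving the worst label to all nodes but one. On unweighted graphs, what we call offers are the edges of their bandit tree. Their upper bounds follow Littlestone's Standard Optimal Algorithm \cite{Lit88}, as do those for multiclass and bandit learning \cite{DSBS15} and for strategic classification \cite{AYZ24}.

We follow instead the viewpoint of Bousquet et al.\ \cite[Section~3.2]{BHM+21}, who read an infinite Littlestone tree as a winning strategy and obtain a learner from the opposing strategy by advancing the game only on mistakes. Their game is infinite and requires the Gale--Stewart theorem. Ours has bounded length, and it is classical that determinacy then amounts to De Morgan's laws.

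The step that makes this viewpoint fit improvement trees is Lemma~\ref{lem:swap}. It is an elementary instance of blocking duality in the sense of Edmonds and Fulkerson \cite{EF70}. A related comparison, between trees indexed by the learner's predictions and trees of bounded width, appears in the work of Raman, Subedi and Tewari on set-valued feedback \cite{RST24}.

\section{Notation and Setup}

We use the model of \cite{AB26}. The instance space $\X$ is any nonempty set. The labels $\Y=\{z_1,\dots,z_k\}$, $k\ge2$, have values $\val(z_1)<\dots<\val(z_k)$. We fix a nonempty class $\cH\subseteq\Y^\X$. An \emph{example} is a pair in $\X\times\Y$, and a sequence of examples $(v_i,y_i)$ is \emph{realizable} if some $h\in\cH$ has $h(v_i)=y_i$ for all $i$.

The improvement graph gives each $x\in\X$ a set $\Delta(x)\subseteq\X$ containing $x$, and a cost $\cost(x,v)\ge0$ for each $v\in\Delta(x)$, with $\cost(x,x)=0$. It is \emph{unweighted} if all costs are zero. Each round has the following steps.
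\begin{enumerate}
\item The adversary shows the learner an agent $x\in\X$.
\item The learner publishes a classifier $g\in\Y^\X$.
\item If the gain $\val(g(v))-\val(g(x))-\cost(x,v)$ is positive for some $v\in\Delta(x)$, the agent moves to such a $v$. Otherwise it stays at $v=x$.
\item The adversary chooses the true label $y$ of $v$. The round is a mistake if $g(v)\ne y$.
\end{enumerate}
In \cite{AB26} a moving agent maximizes its gain. Our proofs hold for any rule of choosing among the nodes of positive gain. As in that paper, we delete the edges with $\cost(x,v)\ge\val(z_k)-\val(z_1)$, which no agent can ever use.

The learner is always told whether it erred. With \emph{full feedback} it also sees $(v,y)$ after a mistake, while with \emph{bandit feedback} it does not see $y$. The examples $(v,y)$ of a run must form a realizable sequence. The \emph{optimal mistake bound} is the least $m$ such that some deterministic learner errs at most $m$ times in every run, and is $\infty$ if there is no such $m$.

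The labels that are too poor to draw the agent from $x$ to $v\in\Delta(x)\setminus\{x\}$ form the set
\[
Y_{x,v}=\{y\in\Y:\ \val(y)-\val(z_1)\le\cost(x,v)\},
\]
which is $\{z_1\}$ on an unweighted graph. We put $Y_{x,x}=\emptyset$. The \emph{offers} at $x$ are the elements of
\[
O(x)=\{(v,a):\ v\in\Delta(x),\ a\in\Y\setminus Y_{x,v}\}.
\]
In particular, $(v,z_k)$ is an offer for every $v\in\Delta(x)$.

\begin{observation}\label{obs:offer}
If agent $x$ ends at $v$ under a classifier $g$, then $(v,g(v))\in O(x)$. Conversely, the learner can \emph{make} any offer $(v,a)\in O(x)$, that is, force the agent to end at $v$ with prediction $a$.
\end{observation}
\begin{proof}
The first claim is trivial for $v=x$. For $v\ne x$ it holds because $\val(g(v))-\val(z_1)\ge\val(g(v))-\val(g(x))>\cost(x,v)$. For the second, label $v$ with $a$ and every other node with $z_1$. No node other than $v$ has positive gain, and $v$ has positive gain unless $v=x$.
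\end{proof}

\section{Full Feedback - Weighted and Unweighted Graphs}\label{sec:full}

The edges leaving a node $x$ of a mistake tree should let the adversary contradict any offer. At a destination $v$, this takes either one label that cannot be offered there or two labels that can.

\begin{definition}[Improvement Littlestone tree \cite{AB26}]\label{def:tree}
A \emph{fan} at $x$ is a set of examples obtained by taking, for each $v\in\Delta(x)$, either
\begin{itemize}
\item one example $(v,y)$ with $y\in Y_{x,v}$, or
\item two examples $(v,y),(v,y')$ with $y\ne y'$ and $y,y'\notin Y_{x,v}$.
\end{itemize}
An \emph{improvement Littlestone tree} is a rooted tree with nodes labeled by $\X$, in which the edges leaving each internal node $x$ are labeled by the elements of a fan at $x$, one edge per element. It is \emph{shattered} by $\cH$ if the examples along each branch are realizable.
\end{definition}

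\begin{definition}[Improvement Littlestone dimension \cite{AB26}]
The depth of a tree is the minimum length of a branch, and $\dim(\cH)$ is the supremum of the depths of the improvement Littlestone trees shattered by $\cH$.
\end{definition}

Since $Y_{x,x}=\emptyset$, a fan always has two labels at $x$ itself. So on an unweighted graph $\dim$ is exactly the multiclass $\mathrm{ILdim}$ of \cite{AB26}. If moreover $\Y=\{0,1\}$ with $z_1=0$, the only fan at $x$ is $\{(x,1)\}\cup\{(v,0):v\in\Delta(x)\}$, and $\dim$ is their binary $\mathrm{ILdim}$. With costs it is their $\mathrm{WILdim}$, corrected as in Subsection~\ref{sec:ties}.

\begin{lemma}\label{lem:swap}
For every $x\in\X$ and every property $P$ of examples,
\[
\exists\text{ fan }F\text{ at }x\ \ \forall (v,y)\in F:\ P(v,y)
\quad\Longleftrightarrow\quad
\forall (v,a)\in O(x)\ \ \exists y\ne a:\ P(v,y).
\]
\end{lemma}
\begin{proof}
($\Rightarrow$) At $v$ the fan has a label in $Y_{x,v}$ or two distinct labels. Either way it has a label other than $a$.

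($\Leftarrow$) Fix $v\in\Delta(x)$. If $P(v,y)$ holds for some $y\in Y_{x,v}$, put that example in $F$. Otherwise every $(v,y)$ satisfying $P$ is itself an offer. The offer $(v,z_k)$ gives one such $(v,y)$, and the offer $(v,y)$ gives another, $(v,y')$ with $y'\ne y$. Put both in $F$.
\end{proof}

\begin{theorem}\label{thm:full}
With full feedback, the optimal mistake bound is $\dim(\cH)$.
\end{theorem}
\begin{proof}
Fix $n\ge1$, and let $R$ be the statement that $(v_1,y_1),\dots,(v_n,y_n)$ is realizable. The first $n$ levels of a tree are a choice of a node label $x_i$ and a fan $F_i$ at $x_i$ after each path of $i-1$ edges, for $i\le n$. Thus $\dim(\cH)\ge n$ means
\[
\bigl[\exists x_1\ \exists F_1\ \forall (v_1,y_1)\in F_1\bigr]\cdots
\bigl[\exists x_n\ \exists F_n\ \forall (v_n,y_n)\in F_n\bigr]\ R,
\]
where $F_i$ ranges over the fans at $x_i$. Apply Lemma~\ref{lem:swap} to each block, taking for $P$ everything to the right of that block. This shows that $\dim(\cH)\ge n$ is equivalent to
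\begin{equation}\label{eq:adv}
\bigl[\exists x_1\ \forall (v_1,a_1)\in O(x_1)\ \exists y_1\ne a_1\bigr]\cdots
\bigl[\exists x_n\ \forall (v_n,a_n)\in O(x_n)\ \exists y_n\ne a_n\bigr]\ R.
\end{equation}
By negation, $\dim(\cH)<n$ is equivalent to
\begin{equation}\label{eq:learn}
\bigl[\forall x_1\ \exists (v_1,a_1)\in O(x_1)\ \forall y_1\ne a_1\bigr]\cdots
\bigl[\forall x_n\ \exists (v_n,a_n)\in O(x_n)\ \forall y_n\ne a_n\bigr]\ \neg R.
\end{equation}

If \eqref{eq:adv} holds, the adversary plays its witnesses. In round $i$ it shows $x_i$, the learner's classifier results in an offer $(v_i,a_i)$ by Observation~\ref{obs:offer}, and the adversary answers $y_i\ne a_i$. Every learner then makes $n$ mistakes on a realizable sequence.

If \eqref{eq:learn} holds, the learner plays its witnesses, as in Algorithm~\ref{alg:learn}. At the start of each round, \eqref{eq:learn} remains true when its first $i-1$ blocks are replaced by the stored values. Indeed, a correct round changes none of these values, and a mistake fills block $i$ with an agent, a witness for that agent and a label $y_i\ne a_i$. An $n$-th mistake would give $\neg R$ for $n$ examples of the run, contrary to realizability. So the learner makes at most $n-1$ mistakes.

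Hence, for every $n\ge1$, the optimal mistake bound is at least $n$ if and only if $\dim(\cH)\ge n$. The two are therefore equal, whether finite or infinite.
\end{proof}

\begin{algorithm}[ht]
\caption{The learner given by \eqref{eq:learn}}\label{alg:learn}
\begin{algorithmic}
\STATE $i\gets1$
\FOR{each round}
\STATE Store the current agent as $x_i$
\STATE Make an offer $(v_i,a_i)$ that is a witness in block $i$, given $x_i$ and the earlier blocks
\STATE On a mistake, store the true label as $y_i$ and set $i\gets i+1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of ISOA}\label{sec:isoa}

For unweighted graphs, \cite{AB26} also show that two specific learners attain the bound. Both keep a class $V$, initially $\cH$, and replace it by $V_{v,y}=\{h\in V:h(v)=y\}$ after a mistake on the example $(v,y)$. Write $d=\dim(V)$, with $\dim(\emptyset)=-1$. Given $x$, their binary learner ISOA makes an offer $(v,1)$ with $\dim(V_{v,0})<d$ if there is one, and otherwise offers $(x,0)$. Their Multiclass ISOA makes an offer of the first available type among the following:
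\begin{enumerate}[label=(\roman*)]
\item $(v,z_k)$, where $\dim(V_{v,y})<d$ for all $y$;
\item $(x,a)$, where $a$ is the unique maximizer of $y\mapsto\dim(V_{x,y})$;
\item $(v,a)$, where $a\ne z_1$ is the unique maximizer of $y\mapsto\dim(V_{v,y})$.
\end{enumerate}

\begin{corollary}
If $\dim(\cH)<\infty$, both learners are well defined and make at most $\dim(\cH)$ mistakes.
\end{corollary}
\begin{proof}
Call an offer $(v,a)$ \emph{safe} if $\dim(V_{v,y})<d$ for all $y\ne a$. Sentence \eqref{eq:learn} holds for $V$ with $n=d+1$, and the part after its first block says that $\dim(V_{v_1,y_1})<d$. So every $x$ has a safe offer.

ISOA picks a safe offer with label $1$ or else the only remaining offer, which must then be safe. Types (i)--(iii) are safe because $\dim(V_{v,y})\le d$ always. If (i) is unavailable, the label of a safe offer $(v,a)$ is the only $y$ with $\dim(V_{v,y})=d$, so (ii) or (iii) is available. Thus each mistake lowers $\dim(V)$, which stays nonnegative by realizability.
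\end{proof}

\subsection{Ties in Weighted Graphs}\label{sec:ties}

The definition of $\mathrm{WILdim}$ in \cite{AB26} has $<$ where our $Y_{x,v}$ has $\le$. This matters only if the cost of an edge with $v\ne x$ equals some $\val(y)-\val(z_1)$. Since their agents do not move for zero gain, $\le$ is needed, as the following example shows.

Let $\X=\Delta(x)=\{x,v\}$, $\Delta(v)=\{v\}$, $k=3$, $\val(z_j)=j$ and $\cost(x,v)=1$. Let $\cH$ consist of two hypotheses that differ at $x$ and both label $v$ with $z_2$. The only offer that moves the agent $x$ is $(v,z_3)$. So every offer at $x$ is wrong for some hypothesis, and one mistake can be forced. With the strict inequality, however, every fan at either node contains $(v,z_1)$ or $(v,z_3)$, and the dimension would be $0$.

\section{Bandit Feedback - Weighted and Unweighted Graphs}\label{sec:bandit}

With bandit feedback the adversary can postpone its choice of labels. This moves the quantifiers $\exists y_i$ of \eqref{eq:adv} to the end, and the resulting sentence is already the definition of a tree.

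\begin{definition}[Bandit tree and dimension]
A \emph{bandit tree} is a rooted tree with nodes labeled by $\X$, in which each internal node $x$ has one outgoing edge for each offer in $O(x)$. It is shattered by $\cH$ if for every branch $(v_1,a_1),(v_2,a_2),\dots$ some $h\in\cH$ has $h(v_i)\ne a_i$ for all $i$. We write $\bdim(\cH)$ for the supremum of the depths of the shattered bandit trees.
\end{definition}

On an unweighted graph this is exactly the $\mathrm{BILdim}$ of \cite{AB26}.

\begin{theorem}
With bandit feedback, the optimal mistake bound is $\bdim(\cH)$.
\end{theorem}
\begin{proof}
For $n\ge1$, the inequality $\bdim(\cH)\ge n$ means
\[
\bigl[\exists x_1\ \forall (v_1,a_1)\in O(x_1)\bigr]\cdots
\bigl[\exists x_n\ \forall (v_n,a_n)\in O(x_n)\bigr]\ \exists h\in\cH\ \forall i\le n:\ h(v_i)\ne a_i.
\]
If this holds, the adversary shows the witnesses $x_i$ and reports a mistake $n$ times. The labels $h(v_i)$ given by the final witness $h$ produce exactly this feedback, so the learner makes $n$ mistakes in a realizable run.

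If it fails, run Algorithm~\ref{alg:learn} on the negated sentence, storing no labels $y_i$. After $n$ mistakes, every $h\in\cH$ would agree with one of the $n$ wrong predictions, contrary to realizability. So this learner makes at most $n-1$ mistakes.
\end{proof}

\section{Conclusion}

The four characterizations of \cite{AB26} follow from writing the dimension as a sentence about offers and negating it. We have not revisited their separate bound on the price of bandit feedback. The argument also leaves two of their questions unanswered.
\begin{enumerate}
\item What is the optimal bound for randomized learners? The adversary in \eqref{eq:adv} chooses each label after seeing the offer, so it does not determine the expected number of mistakes against a target fixed in advance.
\item What is the optimal regret without realizability? Our learner relies on the fact that $\neg R$ cannot occur, and has no guarantee once it can.
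\end{enumerate}

\end{document}
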